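\documentclass[leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\spans}{\operatorname{span}}
\newcommand{\pp}{\operatorname{pp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{Asymptotically sharp a priori error bounds for the skew-symmetric Lanczos bidiagonalization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence bound of Huang and Jia for the $j$th eigenspace in the skew-symmetric Lanczos bidiagonalization (SSLBD) method contains, like Saad's classical bound, a product of $j-1$ reciprocal relative gaps. For nonsingular matrices with simple eigenvalues, in exact arithmetic and without restarts, this product is replaced by a Blaschke product that stays bounded when the leading gaps shrink proportionally. Whenever an explicit number $\epsilon$ is at most $1/2$, the worst-case factor by which the searching subspace reduces the deflated initial tangent is shown to lie between $2\epsilon(1-2\epsilon^2)$ and $2\epsilon/(1-2\epsilon^2)$. Bounds of the same kind are proved for the computed Ritz plane and Ritz value. They require a starting vector with components in the first $j$ eigenspaces and two explicit smallness conditions, which hold from some step on; for the first Ritz plane no smallness condition is needed. The three worst-case errors are determined exactly to leading order as the number of steps grows. In this limit, that of the Ritz plane exceeds that of the subspace by a factor below $8/(3\sqrt3)$, however small the gaps are.
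\end{abstract}

\section{Introduction}\label{sec:1}

Let $A=-A^T\in\mathbb R^{2\ell\times2\ell}$ have the simple eigenvalues $\pm\mi\sigma_i$, where $\sigma_1>\dots>\sigma_\ell>0$, and let $\XX_i$ be the real two dimensional eigenspace that belongs to $\pm\mi\sigma_i$. The skew-symmetric Lanczos bidiagonalization (SSLBD) method of Huang and Jia \cite{HJ} approximates the first few $\sigma_j$ and $\XX_j$ in real arithmetic. From a unit vector $q_1$ it builds the mutually orthogonal subspaces
\[
\VV_m=\spans\{q_1,A^2q_1,\dots,A^{2m-2}q_1\}\qquad\mbox{and}\qquad \UU_m=A\VV_m,
\]
and extracts from them Ritz values $\theta_j$ and Ritz planes $\ZZ_j$. Put $\YY=\UU_1\oplus\VV_1$. The main convergence theorem \cite[Theorem 4.1]{HJ} states that, if $j<m$ and $q_1\not\perp\XX_j$, then
\begin{equation}\label{old}
\|\tan\angle(\UU_m\oplus\VV_m,\XX_j)\|_F\le\frac{\eta_j}{\chi_{m-j}(\xi_j)}\|\tan\angle(\YY,\XX_j)\|_F,
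\qquad
\eta_j=\prod_{i<j}\frac{\sigma_i^2-\sigma_\ell^2}{\sigma_i^2-\sigma_j^2}.
\end{equation}
Here $\chi_k$ is the Chebyshev polynomial of degree $k$ and $\xi_j=1+2(\sigma_j^2-\sigma_{j+1}^2)/(\sigma_{j+1}^2-\sigma_\ell^2)$. Bounds for the Ritz approximations follow in \cite[Theorems 4.4 and 4.5]{HJ} at the cost of one more factor, which involves the reciprocal distance from $\sigma_j$ to the other Ritz values.

Both factors go back to Saad's analysis of the symmetric Lanczos method \cite{Saad}, and both are large when the wanted eigenvalues occupy a small part of the spectrum. The product $\eta_j$ is unchanged in Huang's extension to matrix pairs \cite{Huang}. The recent bounds of Kressner and Shao \cite{KS}, which build on \cite{LZ}, likewise contain the power $j-1$ of a reciprocal relative gap when the block size is one. Li \cite{Li} showed that the classical bounds give the correct rate for the two extreme eigenvalues. Sleijpen and van der Sluis \cite{SV} derived further estimates for Ritz values.

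For Ritz vectors, some gap dependent loss cannot be avoided on general subspaces \cite{SES}. The sharper bounds of Nakatsukasa \cite{Nak} use computed residuals. Knyazev's estimate \cite{Kny} for the first Ritz value has no prefactor, but it measures the starting vector by its Rayleigh quotient, which must exceed the second eigenvalue. The sharp Ritz vector estimate of Neymeyr and Zhou \cite{NZ} is a product of one-step factors rather than a Chebyshev bound.

We determine the correct size of the prefactors. Fix $j$, and define for $i\le j$
\begin{equation}\label{defeps}
g_i=\sqrt{\frac{\sigma_i^2-\sigma_{j+1}^2}{\sigma_i^2-\sigma_\ell^2}},\qquad
\rho_i=\frac{1-g_i}{1+g_i},\qquad
\epsilon_i=\rho_i^{m-1}\prod_{k\le j,\ k\ne i}\frac{g_k+g_i}{|g_k-g_i|}.
\end{equation}
We write $\rho=\rho_j$ and $\epsilon=\epsilon_j$. Let $\tau\le\|\tan\angle(\YY,\XX_j)\|$ be the deflated initial tangent, that is, the tangent of the angle between $q_1$ and $\XX_j$ after the components in $\XX_1,\dots,\XX_{j-1}$ have been removed from $q_1$. Our results, all for exact arithmetic and without restarts, are as follows.

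First, if $\epsilon\le1/2$, the constant in \eqref{old} can be replaced by $2\epsilon/(1-2\epsilon^2)$. Unlike $\eta_j$, the product in $\epsilon$ depends only on the ratios $g_i/g_j$. If the leading relative gaps are fixed multiples of a small $\gamma$, the bound improves by a factor of order $\gamma^{j-1}$. In the 2-norm and relative to $\tau$, no constant below $2\epsilon(1-2\epsilon^2)$ is valid.

Second, suppose that $q_1$ has components in $\XX_1,\dots,\XX_j$. Once $m$ satisfies two explicit conditions, we bound $\|\sin\angle(\ZZ_j,\XX_j)\|$ by $2(1+\rho)\epsilon\tau$, and $(\sigma_j^2-\theta_j^2)/(\sigma_j^2-\sigma_{j+1}^2)$ by its square, up to explicit factors that tend to one. No Ritz value enters these bounds.

Third, fix $\sigma_1,\dots,\sigma_{j+1}$, the smallest singular value and the first $j$ components of $q_1$, assumed nonzero. As $m\to\infty$, the worst-case errors of the subspace, the Ritz plane and the Ritz value, measured as above, are asymptotically equal to $2\epsilon\tau$, $C(\rho)\,2\epsilon\tau$ and $(1+\rho)^2(2\epsilon\tau)^2$, where
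\begin{equation}\label{defC}
C(\rho)=\max_{-1\le x\le1}\sqrt{(1-x^2)(1+\rho^2+2\rho x)}<\frac{8}{3\sqrt3}.
\end{equation}

Several of our tools are classical. The leading term of our filters is the one in Bernstein's asymptotic formula for weighted Chebyshev polynomials \cite{Ber}; see \cite{CSZ} for residual polynomials, and \cite{PY} for the Blaschke products generated by isolated spectral points. For fixed $g_1,\dots,g_j$ and $m\to\infty$, that theory gives the value $2\epsilon$ of the underlying polynomial problem. Weighted Chebyshev polynomials also underlie gap independent estimates for the first Ritz value \cite{HMWW,KW}. Our extremal examples adapt Greenbaum's construction for conjugate gradients \cite{Gre}. To our knowledge, the two-sided estimate that is uniform in $j$, $m$ and the spectrum, the bounds for the Ritz approximations, and the constant $C(\rho)$ are new.

Section~\ref{sec:2} reduces the analysis to a symmetric problem, and Section~\ref{sec:3} constructs the polynomial filters. The error bounds are proved in Section~\ref{sec:4} and their sharpness in Section~\ref{sec:5}. Section~\ref{sec:6} compares the constants on an example, and Section~\ref{sec:7} sums up.

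As for notation, $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. Applied to the sines or tangents of canonical angles, they give the largest value and the root of the sum of squares. We write $\|F\|_\infty=\max_{|z|=1}|F(z)|$, and we put
\[
b_\alpha(z)=\frac{z-\alpha}{1-\alpha z},\qquad \psi_\alpha(t)=1+\alpha^2-2\alpha t .
\]
The variables $t$ and $z$ are always linked by $t=(z+z^{-1})/2$, so that $|1-\alpha z|^2=\psi_\alpha(t)$ for real $\alpha$ and $|z|=1$.

\section{Preliminaries}\label{sec:2}

We assume throughout that $1\le j<m<\ell$, that $\dim\VV_m=m$, and that $q_1\not\perp\XX_j$. By \cite[Section 3]{HJ}, $\theta_j^2$ is the $j$th largest Ritz value of $A^TA$ on $\VV_m$. If $\tilde v_j$ is its unit Ritz vector, then $\ZZ_j=\spans\{A\tilde v_j,\tilde v_j\}$.

The planes $\XX_i$ are the eigenspaces of $A^TA=-A^2$. Choose unit vectors $v_i\in\XX_i$ such that $q_1=\sum_ic_iv_i$ with $c_i\ge0$, and put $u_i=Av_i/\sigma_i$. By skew-symmetry, $u_i$ and $v_i$ form an orthonormal basis of $\XX_i$.

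\begin{lemma}\label{lem:angles}
If $\VV$ is a nonzero subspace of $\spans\{v_1,\dots,v_\ell\}$, then the canonical angles between $A\VV\oplus\VV$ and $\XX_i$ are $\angle(\VV,v_i)$ and $\angle(A\VV,u_i)$.
\end{lemma}

\begin{proof}
The subspace $A\VV$ lies in $\spans\{u_1,\dots,u_\ell\}$, which is orthogonal to $\spans\{v_1,\dots,v_\ell\}$. Hence the components of $v_i$ and $u_i$ orthogonal to $A\VV\oplus\VV$ are perpendicular to each other. Their lengths are $\sin\angle(\VV,v_i)$ and $\sin\angle(A\VV,u_i)$.
\end{proof}

The lemma applies to $\YY$, $\UU_m\oplus\VV_m$ and $\ZZ_j$. Set
\[
\hat q=\sum_{i>j}c_iv_i,\qquad \tau_i=\|\hat q\|/c_i\quad(i\le j,\ c_i>0),\qquad \tau=\tau_j .
\]
Since $\|A\hat q\|\le\sigma_j\|\hat q\|$, Lemma~\ref{lem:angles} gives
\begin{equation}\label{tauY}
\tau^2\le\|\tan\angle(\YY,\XX_j)\|^2\le\tau^2+\sum_{i<j}\frac{\sigma_i^2c_i^2}{\sigma_j^2c_j^2}.
\end{equation}

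We work with the symmetric matrix
\[
S=\frac{2A^TA-(\sigma_{j+1}^2+\sigma_\ell^2)I}{\sigma_{j+1}^2-\sigma_\ell^2},
\]
for which $\VV_m=\{p(S)q_1:\deg p<m\}$. Its eigenvalue $t_i$ on $\XX_i$ lies in $[-1,1]$ if $i>j$, and equals $(\rho_i+\rho_i^{-1})/2$ if $i\le j$. In particular $t_j=\xi_j$. We have $0<\rho_1<\dots<\rho_j<1$ and, for $i,k\le j$,
\begin{equation}\label{ids}
b_{\rho_k}(\rho_i)=\frac{g_k-g_i}{g_k+g_i},\qquad
t_i-t=\frac{\psi_{\rho_i}(t)}{2\rho_i}=\frac{(1-\rho_iz)^2\,b_{\rho_i}(z)}{2\rho_iz}.
\end{equation}
The function
\[
W(z)=z^{1-m}\prod_{i<j}b_{\rho_i}(z)
\]
has modulus one on the unit circle, vanishes at $\rho_1,\dots,\rho_{j-1}$, and satisfies $W(\rho)=1/\epsilon$. It would be an ideal filter but for its poles at the points $1/\rho_i$. The next section removes them with an error that does not grow with $j$.

\section{Polynomial filters}\label{sec:3}

\subsection{A polynomial close to one with prescribed zeros}

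Let $0<r<1$, let $\alpha_1,\dots,\alpha_K\in(0,r)$ with repetitions allowed, and let $N$ be a positive integer. In this subsection we assume that
\begin{equation}\label{defR}
R(z)=\frac{z^N}{\prod_{k=1}^Kb_{\alpha_k}(z)}\qquad\mbox{satisfies}\qquad R(r)\le\beta\le\frac13 .
\end{equation}
For a real rational function $F$ without poles in $|z|\le1$, let $\pp(RF)$ be the sum of the principal parts of $RF$ at its poles in the unit disc. Define the Hankel operator
\[
(\HH F)(z)=z^{-1}\pp(RF)(1/z).
\]
Then $\HH F$ is a real polynomial of degree less than $K$ divided by $\prod_k(1-\alpha_kz)$.

\begin{lemma}\label{lem:hankel}
Under \eqref{defR}, $\|\HH F\|_\infty\le\beta\|F\|_\infty$.
\end{lemma}

\begin{proof}
Write $r=e^{-x_0}$ and $z=e^{-s}$ with $s=x\pm\mi y$. Let $\Gamma$ consist of $z=0$ and the points with
\[
\cosh x\cos y=\cosh x_0,\qquad x\ge x_0,\quad 0\le y<\pi/2 .
\]
This is a rectifiable Jordan curve that encloses $(0,r)$. Along each half, $y$ increases with $x$. Moreover $\cos y\ge1/\cosh x$, so $y\le\arctan(\sinh x)\le x$.

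We first bound $R$ on $\Gamma$. For $0<\alpha<r$, differentiation with respect to $\log(1/\alpha)$ and the limit $\alpha\to0$ show that
\[
\log\left|\frac{z}{b_\alpha(z)}\right|=\log\left|\frac{1-\alpha e^{-s}}{1-\alpha e^{s}}\right|
=\int_{\log(1/\alpha)}^\infty\re\frac{\sinh s}{\cosh\lambda-\cosh s}\,d\lambda .
\]
On $\Gamma$ we have $\re\cosh s=\cosh x_0<\cosh\lambda$ and $\cosh x\ge\cos y\cosh x_0$. Hence the integrand satisfies
\[
\frac{\sinh x\,(\cos y\cosh\lambda-\cosh x)}{|\cosh\lambda-\cosh s|^2}
\le\frac{\sinh x\cos y}{\cosh\lambda-\cosh x_0}
\le\frac{x}{x_0}\cdot\frac{\sinh x_0}{\cosh\lambda-\cosh x_0}.
\]
The last step uses $\sinh x\cos y=\tanh x\cosh x_0$ and the fact that $(\tanh x)/x$ decreases. The final fraction is the integrand at $z=r$. Since $\log|R(z)|=-(N-K)x+\sum_k\log|z/b_{\alpha_k}(z)|$, we obtain $|R(z)|\le R(r)^{x/x_0}\le\beta^{x/x_0}$ on $\Gamma$.

For $|w|=1$,
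\[
\pp(RF)(w)=\frac1{2\pi\mi}\oint_\Gamma\frac{R(z)F(z)}{w-z}\,dz,
\qquad
\frac{|dz|}{|w-z|}\le\frac{dx+dy}{e^x-1}\le\frac{dx+dy}{x}.
\]
The function $\phi(x)=\beta^{x/x_0}/x$ decreases, and $\int_{x_0}^\infty\phi\,dx\le\beta/\log(1/\beta)\le\beta$. Integrating by parts twice along one half of $\Gamma$, we get
\[
\int\phi\,dy=-\int_{x_0}^\infty y\,\phi'\,dx\le-\int_{x_0}^\infty x\,\phi'\,dx=\beta+\int_{x_0}^\infty\phi\,dx\le2\beta .
\]
The two halves together give $|\pp(RF)(w)|\le(3/\pi)\beta\|F\|_\infty$.
\end{proof}

The next proof sums a Neumann series in $\HH^2$, a device familiar from orthogonal polynomials on the unit circle; cf.\ \cite{GC}.

\begin{lemma}\label{lem:P}
Under \eqref{defR}, there is a real polynomial $P$ of degree at most $N$, divisible by $\prod_k(1-\alpha_kz)$, such that $Q(z)=R(z)P(1/z)$ is a polynomial and
\begin{enumerate}
\item[(i)] $|P(z)-1|\le\beta/(1-\beta)$ for $|z|\le1$;
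\item[(ii)] $P(x)\le1$ and $Q(x)>0$ for $0<x\le1$;
\item[(iii)] $Q(x)\le R(x)$ for every $x\in(0,1]$ that exceeds all the $\alpha_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $K=0$, take $P=1$. Otherwise put $F=\sum_{k\ge0}\HH^{2k}1$ and $G=\HH F$. By Lemma~\ref{lem:hankel} the series converges in a finite dimensional space of rational functions, and
\[
F=1+\HH G,\qquad \|F-1\|_\infty\le\frac{\beta^2}{1-\beta^2},\qquad \|G\|_\infty\le\frac{\beta}{1-\beta^2}.
\]
Define
\begin{equation}\label{defP}
P(z)=F(1/z)-zR(z)G(z)=1-z\,\bigl(RG-\pp(RG)\bigr)(z).
\end{equation}
We have $RG=z^NG_0(z)/\prod_k(z-\alpha_k)$ with $\deg G_0<K$. Expand $G_0(z)/\prod_k(z-\alpha_k)=\sum_{i\ge0}d_iz^{-i-1}$ at infinity. Then the last expression in \eqref{defP} is the polynomial
\[
P(z)=1-\sum_{i=0}^{N-1}d_iz^{N-i}.
\]
Since $|R|=1$ on the unit circle, the first expression in \eqref{defP} and the maximum principle give (i). From $R(1/z)=1/R(z)$ and $G(1/z)=z\pp(RF)(z)$ we obtain $Q=RF-\pp(RF)$, which has no pole at any $\alpha_k$. Therefore $P(z)=P_0(z)\prod_k(1-\alpha_kz)$ with $\deg P_0\le N-K$, and
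\begin{equation}\label{formQ}
Q(z)=z^{N-K}P_0(1/z)\prod_k(1-\alpha_kz)
\end{equation}
is a polynomial.

By partial fractions, $d_i=d(i)$ for an exponential sum $d(x)=\sum_\alpha p_\alpha(x)\alpha^x$, where $\deg p_\alpha$ is less than the multiplicity of $\alpha$. This sum is not identically zero, because $P$ is not constant. It thus has at most $K-1$ real zeros \cite[Part V, Problem 75]{PS}, and the coefficients of $P'$ change sign at most $K-1$ times. By Descartes' rule, $P'$ has at most $K-1$ positive zeros, counted with multiplicity.

By Rolle's theorem, the $K$ zeros $1/\alpha_k$ of $P$ already produce $K-1$ zeros of $P'$ in their convex hull, and $P$ can have no further positive zero. Hence $P_0>0$ on $[0,\infty)$, and $P$ decreases from $1$ to $0$ on $[0,1/\max_k\alpha_k]$. Together with \eqref{formQ}, this proves (ii) and (iii).
\end{proof}

\subsection{Three filters}

For $\nu=0,1,2$, let the list $\alpha_1,\dots,\alpha_K$ contain each of $\rho_1,\dots,\rho_{j-1}$ twice and $\rho$ exactly $\nu$ times. The remaining data, and a weight $\Phi$ with a parameter $\kappa\in[-1,1]$, are as follows:
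\[
\begin{array}{c|c|c|c|c|c}
\nu&N&R&r&\beta&\Phi(z)\\ \hline
0&2m-2&W^{-2}&\rho&\epsilon^2&1\\
1&2m-1&zW^{-2}/b_\rho&\sqrt\rho&3\epsilon&1/(1-\rho z)\\
2&2m-1&zW^{-2}/b_\rho^2&\sqrt\rho&9\epsilon/\sqrt\rho&(1-\kappa z)/(1-\rho z)^2
\end{array}
\]
In each row $R(r)\le\beta$. This is clear for $\nu=0$. For $\nu=1,2$, note that
\[
-\log W(e^{-x})=-(m-j)x+\sum_{i<j}\sum_{k\ge1}\frac{2\rho_i^k\sinh kx}{k}
\]
is convex on $[0,\log(1/\rho)]$ and vanishes at $0$. Hence $W(r)^{-2}\le\epsilon$, while $b_\rho(r)=r/(1+r+r^2)\ge r/3$.

Suppose that $\beta\le1/3$, take $P$ and $Q$ from Lemma~\ref{lem:P}, and put $\Psi=W\Phi P$. The zeros of $P$ cancel the poles of $W\Phi$ outside the unit disc, and $z^{m-1}\Psi$ is a polynomial of degree at most $2m-2$. Thus $(\Psi(z)+\Psi(1/z))/2$ is a real polynomial $h(t)$ of degree less than $m$, which we call the \emph{filter of type $\nu$}. Substituting $W(1/z)=1/W(z)$ and $P(1/z)=Q(z)/R(z)$, we find
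\begin{equation}\label{formh}
\Psi(1/z)=(W\Phi\widehat Q)(z),\qquad h(t)=\tfrac12W(z)\Phi(z)\bigl(P(z)+\widehat Q(z)\bigr),
\end{equation}
where $\widehat Q=Q$ for $\nu=0,1$ and $\widehat Q=b_\kappa Q$ for $\nu=2$. In particular, $h(t_i)=0$ for $i<j$. For $i\le j$, the polynomial
\[
h_i(t)=h(t)\,\frac{t_j-t}{t_i-t}
\]
therefore has degree less than $m$ and vanishes at all $t_k$ with $k\le j$, $k\ne i$. Note that $h_j=h$.

\begin{lemma}\label{lem:filter}
Let $\beta\le1/3$ and $i\le j$. Then
\begin{equation}\label{hup}
|h_i(t)|\le|h(t)|\le\frac{|\Phi(z)|}{1-\beta}\qquad\mbox{for}\quad -1\le t\le1,
\end{equation}
and, for $\nu=0,1$,
\begin{equation}\label{hlow}
|h_i(t_i)|\ge\frac{1-2\beta}{1-\beta}\cdot\frac{\Phi(\rho_i)}{2\epsilon_i}\cdot\frac{\rho_i}{\rho}\left(\frac{1-\rho\rho_i}{1-\rho_i^2}\right)^2 .
\end{equation}
If $\rho_1,\dots,\rho_j$ are fixed and $m\to\infty$, then for each $\nu$ we have $P\to1$ uniformly on $|z|\le1$, $\widehat Q\to0$ locally uniformly on $|z|<1$, and
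\begin{equation}\label{hasy}
h(t_j)=(1+o(1))\frac{\Phi(\rho)}{2\epsilon},
\end{equation}
all uniformly in $\kappa$.
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $0<t_j-t\le t_i-t$ and $h=\re\Psi$, so Lemma~\ref{lem:P}(i) gives \eqref{hup}. By \eqref{ids},
\begin{equation}\label{Wi}
\left|W(z)\frac{t_j-t}{t_i-t}\right|_{z=\rho_i}=\frac1{\epsilon_i}\cdot\frac{\rho_i}{\rho}\left(\frac{1-\rho\rho_i}{1-\rho_i^2}\right)^2 .
\end{equation}
Now \eqref{hlow} follows from \eqref{formh}, since $P(\rho_i)\ge(1-2\beta)/(1-\beta)$ and $Q(\rho_i)>0$.

As $m\to\infty$ we have $\beta\to0$, and so $P\to1$. Furthermore, $\|Q\|_\infty=\|P\|_\infty\le3/2$ and $0<Q(x)\le R(x)\to0$ for $\rho<x<1$. By Vitali's theorem, $Q\to0$ locally uniformly in the disc. Finally, $P$ and $Q$ do not depend on $\kappa$, and $|\widehat Q|\le|Q|$ in the disc, so \eqref{formh} gives \eqref{hasy}.
\end{proof}

\section{A convergence analysis}\label{sec:4}

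We begin with the improvement of \eqref{old}.

\begin{theorem}\label{thm:sub}
If $\epsilon\le1/2$, then
\begin{align}
\|\tan\angle(\UU_m\oplus\VV_m,\XX_j)\|&\le\frac{2\epsilon}{1-2\epsilon^2}\,\tau,\label{sub2}\\
\|\tan\angle(\UU_m\oplus\VV_m,\XX_j)\|_F&\le\frac{2\epsilon}{1-2\epsilon^2}\,\|\tan\angle(\YY,\XX_j)\|_F.\label{subF}
\end{align}
With the constant $3\epsilon$, bound \eqref{subF} holds for every value of $\epsilon$.
\end{theorem}

\begin{proof}
Let $h$ be the filter of type $0$. By Lemma~\ref{lem:filter}, $\mu:=\max_{[-1,1]}|h|/|h(t_j)|\le2\epsilon/(1-2\epsilon^2)$. The vectors
\[
h(S)q_1=c_jh(t_j)v_j+h(S)\hat q,\qquad Ah(S)q_1=\sigma_jc_jh(t_j)u_j+h(S)A\hat q
\]
lie in $\VV_m$ and $\UU_m$. Consequently,
\[
\tan\angle(\VV_m,v_j)\le\mu\tau\le\mu\tan\angle(q_1,v_j),\qquad
\tan\angle(\UU_m,u_j)\le\mu\frac{\|A\hat q\|}{\sigma_jc_j}\le\mu\min\{\tau,\tan\angle(Aq_1,u_j)\}.
\]
Lemma~\ref{lem:angles} yields \eqref{sub2} and \eqref{subF}. The last assertion follows from \eqref{subF} if $\epsilon\le1/3$, and from $\YY\subset\UU_m\oplus\VV_m$ otherwise.
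\end{proof}

The $i$th factor of $\eta_j$ equals $(1-g_j^2)/(g_i^2-g_j^2)$, and $2\chi_k(\xi_j)=\rho^k+\rho^{-k}$. Hence the constant in \eqref{old} is
\[
\frac{\eta_j}{\chi_{m-j}(\xi_j)}=\frac{2\epsilon}{1+\rho^{2(m-j)}}\prod_{i<j}\left(\frac{1+g_j}{g_i+g_j}\right)^2 .
\]
Each factor of the last product exceeds one, and Theorem~\ref{thm:sub} removes all of them. If the numbers $(\sigma_i^2-\sigma_{j+1}^2)/(\sigma_{j+1}^2-\sigma_\ell^2)$, $i\le j$, are fixed multiples of $\gamma\to0$, this product grows like $\gamma^{1-j}$. For $j=1$ the product is empty and \eqref{old} is slightly smaller than \eqref{subF}. In that case our improvement concerns the Ritz approximations only.

We now turn to these approximations. Instead of applying a general Rayleigh--Ritz bound to Theorem~\ref{thm:sub}, we test the Galerkin condition against filters of type $1$.

\begin{theorem}\label{thm:ritz}
Suppose that $c_1,\dots,c_j>0$, that $\epsilon\le1/12$, and that
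\[
\omega:=256\sum_{i<j}\frac{\rho}{\rho_i}\left(\frac{\sigma_i^2-\sigma_{j+1}^2}{\sigma_i^2-\sigma_j^2}\,\epsilon_i\tau_i\right)^2<1 .
\]
Then, with $\Delta=2(1+\rho)\epsilon\tau/(1-6\epsilon)$,
\begin{equation}\label{ritz}
0\le\frac{\sigma_j^2-\theta_j^2}{\sigma_j^2-\sigma_{j+1}^2}\le\frac{\Delta^2}{1-\omega}
\qquad\mbox{and}\qquad
\|\sin\angle(\ZZ_j,\XX_j)\|\le\frac{\sqrt{1+\omega}}{1-\omega}\,\Delta .
\end{equation}
\end{theorem}

\begin{proof}
Let $\vartheta$ be the $j$th largest Ritz value of $S$ on $\VV_m$, and put $\delta=t_j-\vartheta$ and $a=t_j-1$. Then $\delta\ge0$ by interlacing, and the first quotient in \eqref{ritz} is $\delta/a$. With the filter of type $1$, define
\[
D_i=\frac{\tau_i^2}{h_i(t_i)^2}\max_{-1\le t\le1}(t_j-t)h_i(t)^2,\qquad i\le j .
\]
We have $(t_j-t)|\Phi(z)|^2=1/(2\rho)$ on $[-1,1]$ and $t_i-1=(1-\rho_i)^2/(2\rho_i)$. Lemma~\ref{lem:filter} therefore gives
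\[
D_i\le\left(\frac{2\epsilon_i\tau_i}{1-6\epsilon}\right)^2(t_i-1)\,\frac{\rho}{\rho_i}\,(1+\rho_i)^4\left(\frac{1-\rho_i}{1-\rho\rho_i}\right)^2 .
\]
It follows that
\begin{equation}\label{Dbounds}
D_j\le a\Delta^2,\qquad \sum_{i<j}\frac{D_i}{t_i-t_j}\le\sum_{i<j}\frac{(t_i-1)D_i}{(t_i-t_j)^2}\le\omega .
\end{equation}
Apart from the degrees and zeros of the $h_i$, the rest of the proof uses only \eqref{Dbounds}.

Put $\delta_0=a\Delta^2/(1-\omega)$, so that $\sum_{i\le j}D_i/(t_i-t_j+\delta_0)\le1$. The vectors
\[
x=\sum_{i\le j}\frac{x_i\,h_i(S)q_1}{c_ih_i(t_i)}=\sum_{i\le j}x_iv_i+\sum_{i\le j}\frac{x_i\,h_i(S)\hat q}{c_ih_i(t_i)},\qquad x_i\in\mathbb R,
\]
form a $j$-dimensional subspace of $\VV_m$. The matrix $t_jI-S$ is positive definite on $\spans\{v_{j+1},\dots,v_\ell\}$. The triangle inequality in the norm it induces there, followed by the Cauchy--Schwarz inequality, gives
\[
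x^T\bigl(S-(t_j-\delta_0)I\bigr)x\ge\sum_{i\le j}(t_i-t_j+\delta_0)x_i^2-\Bigl(\sum_{i\le j}|x_i|\sqrt{D_i}\Bigr)^2\ge0 .
\]
By the Courant--Fischer theorem $\delta\le\delta_0$, which is the first bound in \eqref{ritz}.

If $\delta\ge a$, then $\Delta^2\ge1-\omega$ and the second bound is trivial. Assume therefore that $\vartheta>1$. Write $\tilde v_j=\sum_{i\le j}y_iv_i+f$ with $f\in\spans\{v_{j+1},\dots,v_\ell\}$. Since $\vartheta$ is the Rayleigh quotient of $\tilde v_j$,
\begin{equation}\label{defE}
E:=f^T(\vartheta I-S)f=\sum_{i\le j}(t_i-\vartheta)y_i^2,\qquad E\ge(a-\delta)\|f\|^2 .
\end{equation}
The residual $(S-\vartheta I)\tilde v_j$ is orthogonal to $h_i(S)q_1$, that is,
\begin{equation}\label{galerkin}
c_ih_i(t_i)(t_i-\vartheta)y_i=\hat q^Th_i(S)(\vartheta I-S)f .
\end{equation}
The Cauchy--Schwarz inequality for $\vartheta I-S$, together with $\vartheta\le t_j$, yields $(t_i-\vartheta)^2y_i^2\le D_iE$. By \eqref{Dbounds}, $\sum_{i<j}(t_i-1)y_i^2\le\omega E$. Inserting this into \eqref{defE}, we get
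\begin{equation}\label{Eup}
E\le\frac{\delta y_j^2}{1-\omega}.
\end{equation}
In particular $y_j\ne0$, as otherwise $\tilde v_j=0$.

Next, $\|Af\|\le\sigma_j\|f\|$, and $1\le\sigma_i^2/\sigma_j^2\le(t_i-1)/a$ for $i<j$. Both tangents in Lemma~\ref{lem:angles} can thus be estimated at once:
\begin{equation}\label{tanZ}
\|\tan\angle(\ZZ_j,\XX_j)\|^2\le\frac{\|f\|^2+\omega E/a}{y_j^2}\le\frac{1+\omega}{1-\omega}\cdot\frac{\delta}{a-\delta}.
\end{equation}
Passing from tangents to sines gives $\|\sin\angle(\ZZ_j,\XX_j)\|^2\le\frac{1+\omega}{1-\omega}\cdot\frac{\delta}{a}$. The first bound in \eqref{ritz} now implies the second.
\end{proof}

The hypotheses hold for all large $m$, and $\omega$ decays faster than $\epsilon^2$ because $\rho_i<\rho$. Some assumption on $c_1,\dots,c_{j-1}$ is needed: if one of them is zero, then $\theta_j\le\sigma_{j+1}$. For $j=1$ we have $\omega=0$, and the restriction on $\epsilon$ can be dropped.

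\begin{corollary}\label{cor:first}
For $j=1$ and every $m$ admitted in Section~\ref{sec:2},
\[
\|\sin\angle(\ZZ_1,\XX_1)\|\le2(1+\rho)\rho^{m-1}\|\tan\angle(\YY,\XX_1)\| .
\]
\end{corollary}

\begin{proof}
Here $\epsilon=\rho^{m-1}$ and $\tau=\|\tan\angle(\YY,\XX_1)\|$. Suppose first that $\epsilon\le1/2$. With $N=2m-1$, take
\[
\Psi(z)=z^{1-m}\,\frac{1-(\rho z)^N}{1-\rho z},\qquad h_1(t)=\tfrac12\bigl(\Psi(z)+\Psi(1/z)\bigr).
\]
Then $\deg h_1<m$, and $(t_1-t)h_1(t)^2\le(1+\rho^N)^2/(2\rho)$ on $[-1,1]$. Since $N(\rho^{-1}-\rho)\ge2N\log(1/\rho)\ge4\log2>1+\rho^N$,
\[
h_1(t_1)=\frac{1-\rho^{2N}+N\rho^N(\rho^{-1}-\rho)}{2\epsilon(1-\rho^2)}\ge\frac{1+\rho^N}{2\epsilon(1-\rho^2)} .
\]
Hence \eqref{Dbounds} holds with $\Delta=2(1+\rho)\epsilon\tau$ and $\omega=0$, and the preceding proof applies.

If $\epsilon>1/2$, it suffices to show that $\|\tan\angle(\ZZ_1,\XX_1)\|\le\tau$. Write $\tilde v_1=p(S)q_1=p(T)q_1$, where $\deg p<m$ and $T$ is the compression of $S$ to $\VV_m$. As $q_1$ is cyclic for $T$, the polynomial $p$ vanishes at the $m-1$ smaller Ritz values, and $|p(\vartheta)|=1/|\tilde v_1^Tq_1|\ge1$. Thus $|p(t_1)|\ge1$ and $|y_1|\ge c_1$. This gives $\tan\angle(A\tilde v_1,u_1)\le\tan\angle(\tilde v_1,v_1)\le\tau$.
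\end{proof}

\begin{remark}
For $j=1$, the classical estimate $\sigma_1^2-\theta_1^2\le(\sigma_1^2-\sigma_\ell^2)\tau^2/\chi_{m-1}^2(\xi_1)$ of \cite{Saad} bounds the sine by $\tau/(g_1\chi_{m-1}(\xi_1))\approx2\rho^{m-1}\tau/g_1$. Corollary~\ref{cor:first} replaces the unbounded factor $1/g_1$ by $1+\rho<2$.
\end{remark}

\section{Sharpness of the bounds}\label{sec:5}

Fix $j$ and numbers $\sigma_1>\dots>\sigma_{j+1}>\sigma_{\min}>0$. Let $\mathcal C_m$ be the class of all pairs $(A,q_1)$, of any order, that satisfy the assumptions of Section~\ref{sec:2} and have these $\sigma_1,\dots,\sigma_{j+1}$ and $\sigma_\ell=\sigma_{\min}$. The quantities \eqref{defeps} are constant on $\mathcal C_m$.

\subsection{Extremal examples}\label{sec:51}

Take a filter $h$ of any type, with $\beta\le1/3$ and $|\kappa|<1$. The function $\Phi P$ has no zero or pole in $|z|\le1$, and $W$ has winding number $-(m-j)$. Also $\Psi(1)>0$ and $\Psi(\bar z)=\overline{\Psi(z)}$. Along the upper half of the unit circle, the argument of $\Psi$ therefore moves continuously from $0$ to $-(m-j)\pi$. We obtain points $1=s_0>s_1>\dots>s_{m-j}=-1$, with $s_k=\re\zeta_k$ and $|\zeta_k|=1$, such that
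\begin{equation}\label{alt}
h(s_k)=\Psi(\zeta_k)=(-1)^k|\Phi(\zeta_k)P(\zeta_k)| .
\end{equation}

Let $\Pi$ be the monic polynomial with the $m$ zeros $t_1,\dots,t_{j-1},s_0,\dots,s_{m-j}$. For each zero $x$, put $L(x)=\Pi(t_j)/((t_j-x)\Pi'(x))$. Lagrange interpolation gives
\begin{equation}\label{lagr}
p(t_j)=\sum_{i<j}L(t_i)p(t_i)+\sum_kL(s_k)p(s_k)\qquad\mbox{for}\quad\deg p<m .
\end{equation}
Both $L(s_k)$ and $h(s_k)$ alternate in sign. Hence the numbers $\pi_k=L(s_k)h(s_k)/h(t_j)$ are positive and sum to one.

Now let $c_1,\dots,c_j>0$ with $\sum c_i^2<1$ be given. Choose $A$ of order $2(m+1)$ such that $S$ has the eigenvalues $t_1,\dots,t_j,s_0,\dots,s_{m-j}$. Let $q_1$ have the coordinates $c_1,\dots,c_j$ and $\|\hat q\|\sqrt{\pi_k}$, where $\|\hat q\|^2=1-\sum c_i^2$. This pair belongs to $\mathcal C_m$, and we call it the \emph{example of type $\nu$}. By \eqref{lagr}, $\VV_m$ is the orthogonal complement, within $\spans\{v_1,\dots,v_{m+1}\}$, of
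\begin{equation}\label{defw}
w=\sum_{i<j}\frac{c_jL(t_i)}{c_i}v_i-v_j+\sum_kw_kv_{j+1+k},\qquad w_k=\frac{\sqrt{\pi_k}\,h(t_j)}{\tau\,h(s_k)} .
\end{equation}
Since $\sin\angle(\VV_m,v_j)=1/\|w\|$,
\begin{equation}\label{cot}
\tau^2\cot^2\angle(\VV_m,v_j)=\sum_{i<j}\tau_i^2L(t_i)^2+\sum_k\pi_k\frac{h(t_j)^2}{h(s_k)^2}.
\end{equation}

\begin{theorem}\label{thm:two}
For every $m>j$ with $\epsilon\le1/2$,
\[
2\epsilon(1-2\epsilon^2)\le\sup_{\mathcal C_m}\frac{\|\tan\angle(\UU_m\oplus\VV_m,\XX_j)\|}{\tau}\le\frac{2\epsilon}{1-2\epsilon^2}.
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{sub2}. For the lower bound, use the example of type $0$. Lemma~\ref{lem:P}, \eqref{formh} and \eqref{alt} give $0<h(t_j)\le(1+\epsilon^2)/(2\epsilon)$ and $|h(s_k)|\ge(1-2\epsilon^2)/(1-\epsilon^2)$. So the last sum in \eqref{cot} is at most $(2\epsilon(1-2\epsilon^2))^{-2}$. The first sum tends to zero if we take $c_1=\dots=c_j$ and let $\|\hat q\|\to0$.
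\end{proof}

\subsection{The exact asymptotic worst case}

We need an elementary identity. Let $\bar t\in[-1,1]$, $\kappa=b_\rho(\bar t)$ and $x=b_\rho(\kappa)$, and abbreviate $\psi=\psi_\rho(\bar t)$. Direct substitution gives
\[
1-\kappa\rho=\frac{\psi}{1-\rho\bar t},\quad
\psi_\kappa(\bar t)=\frac{(1-\bar t^{\,2})\psi}{(1-\rho\bar t)^2},\quad
1-x^2=\frac{(1-\rho^2)^2(1-\bar t^{\,2})}{\psi^2},\quad
1+\rho^2+2\rho x=\frac{(1-\rho^2)^2}{\psi}.
\]
Therefore the weight $\Phi$ of type $2$ with this $\kappa$ satisfies
\begin{equation}\label{Cid}
\frac{\psi_\kappa(\bar t)}{\Phi(\rho)^2\,\psi_\rho(\bar t)^2}=(1-x^2)(1+\rho^2+2\rho x)\le C(\rho)^2 .
\end{equation}
The map $b_\rho$ is an increasing bijection of $[-1,1]$, and the maximum in \eqref{defC} is attained at some $x\in(0,1)$. Equality in \eqref{Cid} thus holds for some $\bar t$ with $\rho<\kappa<1$. It also follows that $C(\rho)$ increases strictly with $\rho$, up to $C(1)=8/(3\sqrt3)$.

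\begin{theorem}\label{thm:exact}
Fix in addition $c_1,\dots,c_j>0$ with $\sum c_i^2<1$, and take suprema over the pairs in $\mathcal C_m$ that have these components. Then, as $m\to\infty$,
\begin{align}
\sup\|\tan\angle(\UU_m\oplus\VV_m,\XX_j)\|&=(1+o(1))\,2\epsilon\tau,\label{ex0}\\
\sup\frac{\sigma_j^2-\theta_j^2}{\sigma_j^2-\sigma_{j+1}^2}&=(1+o(1))\,(1+\rho)^2(2\epsilon\tau)^2,\label{ex1}\\
\sup\|\sin\angle(\ZZ_j,\XX_j)\|&=(1+o(1))\,C(\rho)\,2\epsilon\tau .\label{ex2}
\end{align}
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:ritz}. By that theorem, uniformly over the class, $\omega\to0$, $\delta=O(\epsilon^2)$ and $|y_j|\to1$. In particular, $\vartheta>1$ for large $m$.

\emph{Upper bounds.} Theorems~\ref{thm:sub} and \ref{thm:ritz} give those in \eqref{ex0} and \eqref{ex1}. In \eqref{tanZ} we have $\omega E=o(\epsilon^2)$ by \eqref{Eup}, so for \eqref{ex2} it suffices to bound $\|f\|$. We may assume $f\ne0$. Put $\bar t=f^TSf/\|f\|^2\in[-1,1]$. By \eqref{Eup},
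\[
\frac{\psi_\rho(\bar t)}{2\rho}\|f\|^2=E+\delta\|f\|^2\le\frac{\delta}{1-\omega}.
\]
Let $h$ be the filter of type $2$ with $\kappa=b_\rho(\bar t)$. By \eqref{hup}, $|h(t)|(\vartheta-t)\le\sqrt{\psi_\kappa(t)}/(2\rho(1-\beta))$ on $[-1,1]$. Relation \eqref{galerkin} with $i=j$ holds for this filter too. Since $\psi_\kappa$ is affine, it gives
\[
\delta\,|y_j\,h(t_j)|\le\tau\,\|h(S)(\vartheta I-S)f\|\le\frac{\tau\sqrt{\psi_\kappa(\bar t)}}{2\rho(1-\beta)}\|f\| .
\]
Combining the last two displays with \eqref{hasy} and \eqref{Cid}, we obtain
\[
\|f\|\le(1+o(1))\,2\epsilon\tau\,\frac{\sqrt{\psi_\kappa(\bar t)}}{\Phi(\rho)\psi_\rho(\bar t)}\le(1+o(1))\,C(\rho)\,2\epsilon\tau .
\]

\emph{Lower bounds.} We use the examples of Section~\ref{sec:51}. The expression $(z^{-1}-z)(\Psi(z)-\Psi(1/z))$ is a polynomial in $t$ of degree at most $m$. It is nonzero, because $\Psi$ is not real on the whole unit circle. By \eqref{formh} and \eqref{alt}, it vanishes at all zeros of $\Pi$. Hence
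\begin{equation}\label{formPi}
\Pi(t)=\mathrm{const}\cdot(z^{-1}-z)\,W(z)\Phi(z)\bigl(P(z)-\widehat Q(z)\bigr).
\end{equation}
With \eqref{Wi} and Lemma~\ref{lem:filter}, this shows that $L(t_i)=O(\epsilon_i/\epsilon)\to0$ for $i<j$. Moreover, \eqref{hasy}, \eqref{alt} and \eqref{defw} give, uniformly in $k$,
\begin{equation}\label{wk}
w_k^2=(1+o(1))\frac{M\pi_k}{|\Phi(\zeta_k)|^2},\qquad M=\frac{\Phi(\rho)^2}{(2\epsilon\tau)^2}.
\end{equation}
For the example of type $0$, formula \eqref{cot} now proves \eqref{ex0}.

In each example the residual $(S-\vartheta I)\tilde v_j$ is a multiple of $w$. It is not zero, since no $v_i$ is orthogonal to $w$. Hence $\delta>0$, and $\tilde v_j$ is proportional to $(S-\vartheta I)^{-1}w$. In the resulting equation $w^T(S-\vartheta I)^{-1}w=0$, the terms with $i<j$ are positive. Consequently,
\begin{equation}\label{secular}
\frac1\delta\le\sum_k\frac{w_k^2}{\vartheta-s_k},\qquad
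\tan^2\angle(\tilde v_j,v_j)\ge\delta^2\sum_k\frac{w_k^2}{(\vartheta-s_k)^2}.
\end{equation}
Here $\vartheta-s_k=(1+o(1))\psi_\rho(s_k)/(2\rho)$, uniformly in $k$.

For type $1$ we have $|\Phi(\zeta_k)|^{-2}=\psi_\rho(s_k)$, so \eqref{wk} and \eqref{secular} give $1/\delta\le(1+o(1))2\rho M$. Since $2\rho a=(1-\rho)^2$ and $\Phi(\rho)=1/(1-\rho^2)$, this proves \eqref{ex1}.

For type $2$, choose $\bar t$ and $\kappa\in(\rho,1)$ with equality in \eqref{Cid}. Now $|\Phi(\zeta_k)|^{-2}=\psi_\rho(s_k)^2/\psi_\kappa(s_k)$. Writing $J(p)=\sum_k\pi_kp(s_k)/\psi_\kappa(s_k)$, we get from \eqref{wk} and \eqref{secular}
\begin{equation}\label{lowJ}
\tan^2\angle(\tilde v_j,v_j)\ge(1+o(1))\frac{J(1)}{M\,J(\psi_\rho)^2}.
\end{equation}
To evaluate $J$, expand $h/\Pi$ in partial fractions. For real $z\in(\rho,1)$, relations \eqref{formh} and \eqref{formPi} and Lemma~\ref{lem:filter} give
\[
\sum_k\pi_k\frac{t_j-s_k}{t-s_k}=\frac{h(t)\,\Pi(t_j)}{\Pi(t)\,h(t_j)}\longrightarrow\frac{\rho^{-1}-\rho}{z^{-1}-z}.
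\]
At $z=\kappa$ this says that $J(\psi_\rho)\to(1-\rho^2)/(1-\kappa^2)$. The limit equals $\psi_\rho(\bar t)/\psi_\kappa(\bar t)$, because $\bar t=(\kappa+\rho)/(1+\kappa\rho)$. Also $J(\psi_\kappa)=1$. As $\psi_\rho$ and $\psi_\kappa$ span the affine functions, it follows that $J(1)\to1/\psi_\kappa(\bar t)$. By \eqref{Cid}, the right-hand side of \eqref{lowJ} is $(1+o(1))C(\rho)^2(2\epsilon\tau)^2$, which proves \eqref{ex2}.
\end{proof}

\begin{remark}
By \eqref{tauY}, $\|\tan\angle(\YY,\XX_j)\|/\tau$ is arbitrarily close to one when $c_1,\dots,c_{j-1}$ are small. Hence \eqref{ex0} shows that $2\epsilon$ is asymptotically the best constant in the 2-norm version of \eqref{old}. In the $F$-norm it is asymptotically best up to a factor of at most $\sqrt2$.
\end{remark}

\begin{remark}
Taking $x=1/3$ in \eqref{defC} gives $C(\rho)^2\ge\frac{16}{27}(1+\rho)^2$. The second bound in \eqref{ritz} is thus asymptotically within a factor $1.3$ of the worst case, and the first is asymptotically exact.
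\end{remark}

\section{A numerical example}\label{sec:6}

The following figures are obtained by evaluating the formulas, not by running the method. Let $j=10$ and
\[
\sigma_i^2-\sigma_{11}^2=(11-i)\,10^{-4}\,(\sigma_{11}^2-\sigma_\ell^2),\qquad i\le10 .
\]
Relative gaps of this order occur in many of the test matrices of \cite{HJ}. Here $\rho\approx e^{-0.02}$ and $\eta_{10}\approx2.8\times10^{30}$, whereas the product in $\epsilon$ is about $7.3\times10^3$. The constant in \eqref{old} exceeds one until $m\approx3550$ and reaches $10^{-8}$ at $m\approx4470$. The constant in \eqref{subF} reaches $10^{-8}$ at $m\approx1400$.

\section{Conclusions}\label{sec:7}

Given $\sigma_1,\dots,\sigma_{j+1}$ and $\sigma_\ell$, the worst-case convergence of the unrestarted SSLBD method to the $j$th eigenspace is governed by the number $\epsilon$ in \eqref{defeps}. For the searching subspace this holds up to a relative error $O(\epsilon^2)$ with an absolute constant, as soon as $\epsilon\le1/2$. For the Ritz plane and the Ritz value it holds under the conditions of Theorem~\ref{thm:ritz}, with bounded constants whose exact limits are given by Theorem~\ref{thm:exact}. The arguments for $\VV_m$, $\tilde v_j$ and $\theta_j^2$ use only the symmetry of $S$, so they apply equally to the symmetric Lanczos method. Restarts and rounding errors are not covered by this analysis.

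\end{document}
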